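\documentclass{amsart}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1.25in]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\p}{\hat{p}}
\newcommand{\MSE}[1]{\mathrm{MSE}\left[#1\right]}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Density Estimation on Rectifiable Sets from First Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kendrick proved that a kernel density estimator on a $d$-rectifiable set has mean square error $O(n^{-2m/(d+2m)})$ when the blow ups of the distribution approach its tangent spaces at order $m$. We give a proof in one paragraph, with no separate analysis of the variance. For a nonnegative kernel it applies the hypothesis to a single test function, and the estimate it uses is also necessary for the conclusion. We then give a short proof of the companion rate on almost everywhere smooth sets, in which the kernel need only be bounded and measurable. An example on the sphere shows why it matters which test functions are used.
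\end{abstract}

\maketitle

\section{Introduction}

Let $X_1,\ldots,X_n$ be independent samples from a probability measure $P$ on $\R^D$. Suppose that $P$ is carried by a $d$-dimensional set $\Omega$, on which it has a density $p$ with respect to the Hausdorff measure $\cH^d$. To recover $p(x)$, one takes a weighted count of the samples near $x$:
\begin{equation}\label{eq:estimator}
    \p_n(x)=\frac{1}{nh_n^d}\sum_{i=1}^n K\left(\frac{\|X_i-x\|}{h_n}\right).
\end{equation}
Here $h_n>0$ is the bandwidth and $K$ is a \emph{kernel}, by which we mean a bounded Borel function $K:[0,\infty)\to\R$ that vanishes outside $[0,1]$ and satisfies $\int_{\R^d}K(\|u\|)\,du=1$. Kernels may take negative values. Accuracy is measured by the mean square error $\MSE{\p_n(x)}=\E[(\p_n(x)-p(x))^2]$.

For smooth densities, the rate $n^{-4/(d+4)}$ is classical when $\Omega=\R^d$ \cite{Par62,Cac66}, and it persists when $\Omega$ is a smooth submanifold \cite{Pel05,OG09,BH21}. Sets of sparse vectors or of low rank matrices have singularities, and this led Kendrick \cite{Ken25} to work with rectifiable sets and their approximate tangent spaces $T_x\Omega$. The main result of that paper is the following.\footnote{This is \cite[Theorem 1.1]{Ken25} with its Assumptions A.1 and A.2 written out. The factor $1/n$ in \eqref{eq:estimator} is missing from the displayed definition in \cite{Ken25}, but is used in the proofs there.}

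\begin{theorem}[KDE on rectifiable sets]\label{thm:main}
Let $\Omega\subset\R^D$ be $d$-rectifiable, let $K$ be a continuous kernel, and let $m>0$. Suppose that for $\cH^d$-almost every $x\in\Omega$ and every continuous compactly supported $f$,
\begin{equation}\label{eq:tangent}
    \int_{(\Omega-x)/h}f(u)\,p(x+hu)\,d\cH^d(u)=p(x)\int_{T_x\Omega}f\,d\cH^d+O(h^m)\qquad\text{as }h\to0.
\end{equation}
If $h_n=cn^{-1/(d+2m)}$ for a constant $c>0$, then
\begin{equation}\label{eq:rate}
    \MSE{\p_n(x)}=O\left(n^{-2m/(d+2m)}\right)
\end{equation}
for $\cH^d$-almost every $x\in\Omega$, and hence with probability $1$ when $x$ is drawn from $P$.
\end{theorem}

As in \cite{Ken25}, implied constants may depend on everything except $h$ and $n$.

The proof in \cite{Ken25} has two halves. One lemma estimates the bias. A second estimates the variance, by expanding both the second moment and the squared mean of the kernel weights. That proof is already elementary, and we keep its starting point, the bias--variance identity. Our simplification is to remove the second half. The error $\p_n(x)-p(x)$ is linear in the kernel, so it is enough to consider nonnegative weights. The variance of a bounded nonnegative weight is at most a constant times its mean, and the mean is exactly what \eqref{eq:tangent} controls.

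This argument does not use the continuity of $K$ except to know that \eqref{eq:tangent} applies. We can therefore also prove the second theorem of \cite{Ken25}, which assumes that $K$ is twice differentiable, for all kernels.

\begin{theorem}[KDE on a.e.\ smooth spaces]\label{thm:smooth}
Suppose that for $\cH^d$-almost every $x\in\Omega$, the set $\Omega$ agrees near $x$ with a $d$-dimensional $C^2$ submanifold and $p$ is twice differentiable at $x$. If $K$ is any kernel and $h_n=cn^{-1/(d+4)}$ with $c>0$, then at every such point
\[
    \MSE{\p_n(x)}=O\left(n^{-4/(d+4)}\right).
\]
\end{theorem}

The estimator depends on the samples only through their distances to $x$. We flatten $\Omega$ by a map that preserves these distances exactly, so the kernel never has to be expanded. Theorem \ref{thm:smooth} covers the truncated Gaussian kernel (normalized on $\R^d$), which is used in the numerical experiment of \cite{Ken25} but is discontinuous at $1$.

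\subsection*{Outline}
After discussing earlier work, we fix notation in Section \ref{sec:prelim}. Section \ref{sec:main} proves Theorem \ref{thm:main} and does not depend on anything after it. Section \ref{sec:smooth} proves Theorem \ref{thm:smooth}, and Section \ref{sec:example} works out an example on the sphere.

\subsection*{Related Literature}
The closest work is \cite{Ken25}, to which both rates in this setting are due. The bias--variance analysis of kernel estimators goes back to \cite{Ros56,Par62}. The inequality $\Var Z\le M\,\E Z$ for $0\le Z\le M$ is folklore; for indicators it is the familiar bound on the variance of a binomial count. For singular distributions, the fluctuations of $\p_n$ are usually controlled through additional geometric information, such as a reach condition \cite{BH21} or a bound on the mass of small balls \cite{KSRW19}.

Boricaud and Buet \cite{BB25} studied kernel estimators on rectifiable sets before \cite{Ken25}. They prove consistency almost everywhere for Ahlfors regular rectifiable measures, and uniform rates over piecewise H\"older classes.

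On manifolds, the usual way to estimate the bias is to compare the distance to $x$ with the norm in tangent or normal coordinates, and to absorb the difference using the regularity of $K$ \cite{CL06,OG09,BH21}. Irregular kernels are treated in \cite{WW20} for densities with H\"older exponent at most $1$. For the indicator kernel, the bias is determined by the mass of a small ball, which is expanded under stronger smoothness assumptions in \cite{KP89} and \cite[Theorem 6]{DDSC26}. Our flattening map is an explicit low regularity version of the Morse lemma \cite[Lemma 2.2]{Mil63} for the function $\|y-x\|^2$ on $\Omega$. The idea of making such a substitution comes from Laplace's method.

\section{Preliminaries}\label{sec:prelim}

We normalize $\cH^d$ to agree with Lebesgue measure on $\R^d$, and take $\Omega$ and $p$ to be $\cH^d$-measurable. See \cite{AFP00} for background on the next two definitions.

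\begin{definition}[$d$-Rectifiable]
The set $\Omega$ is $d$-rectifiable if, apart from an $\cH^d$-null set, it is covered by the images of countably many Lipschitz maps $\R^d\to\R^D$.
\end{definition}

Fix $x\in\Omega$. For a bounded Borel function $f$ with compact support, put
\begin{equation}\label{eq:mean}
    \mu_h(f)=\frac{1}{h^d}\,\E\left[f\left(\frac{X_1-x}{h}\right)\right]
    =\int_{(\Omega-x)/h}f(u)\,p(x+hu)\,d\cH^d(u).
\end{equation}
The two expressions agree because the map $u\mapsto x+hu$ multiplies $\cH^d$ by $h^d$. Given a $d$-dimensional subspace $T\subset\R^D$, put
\[
    L(f)=p(x)\int_T f\,d\cH^d.
\]

\begin{definition}[Approximate tangent space]
The subspace $T$ is an approximate tangent space to $\Omega$ at $x$ with respect to $p$, written $T=T_x\Omega$, if $\mu_h(f)\to L(f)$ as $h\to0$ for every continuous compactly supported $f$.
\end{definition}

In this notation, \eqref{eq:tangent} reads $\mu_h(f)=L(f)+O(h^m)$.

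\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

Write $k(u)=K(\|u\|)$ for $u\in\R^D$, and let $k_\pm=\max(\pm k,0)$.

\medskip
\noindent\textbf{Assumptions.} We prove \eqref{eq:rate} at any point $x$ where the following hold.
\begin{enumerate}[label=B.\arabic*]
    \item\label{ass:kernel} The function $K$ is a kernel, not necessarily continuous, with $|K|\le M$.
    \item\label{ass:mean} For some $d$-dimensional subspace $T$, we have $\mu_h(k_\pm)=L(k_\pm)+O(h^m)$.
\end{enumerate}
Under the hypotheses of Theorem \ref{thm:main}, the functions $k_\pm$ are continuous and compactly supported, so these assumptions hold at $\cH^d$-almost every $x\in\Omega$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $h=h_n$ and $S(f)=(nh^d)^{-1}\sum_{i=1}^n f((X_i-x)/h)$. Then $S(k)=\p_n(x)$, and $L(k)=p(x)$ because $T$ is isometric to $\R^d$. Since $S-L$ is linear, the triangle inequality in $L^2$ reduces the theorem to showing that $\E[(S(f)-L(f))^2]=O(h^{2m})$ for $f=k_\pm$. For such $f$, the weight $Z=f((X_1-x)/h)$ lies in $[0,M]$, so $\Var Z\le\E[Z^2]\le M\,\E Z$. As $S(f)$ is an average of $n$ independent copies of $Z/h^d$, which has mean $\mu_h(f)$,
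\begin{equation}\label{eq:key}
    \E\left[(S(f)-L(f))^2\right]\le\bigl(\mu_h(f)-L(f)\bigr)^2+\frac{M\mu_h(f)}{nh^d}.
\end{equation}
By \ref{ass:mean}, the first term is $O(h^{2m})$ and $\mu_h(f)$ is bounded. Finally, $1/(nh^d)=c^{-(d+2m)}h^{2m}$.
\end{proof}

For $K\ge0$, no weaker input would suffice. In this case $k_-=0$, and the proof uses only the estimate $\mu_{h_n}(k)=p(x)+O(h_n^m)$. Conversely, \eqref{eq:rate} implies this estimate, because $\MSE{\p_n(x)}\ge(\mu_{h_n}(k)-p(x))^2$.

Inequality \eqref{eq:key} also gives the consistency noted in \cite{Ken25} when no rate is assumed. If $K$ is continuous, $h_n\to0$ and $nh_n^d\to\infty$, then its right side tends to zero wherever $T_x\Omega$ exists. On a $d$-rectifiable set, $T_x\Omega$ exists for $P$-almost every $x$ \cite[Theorem 2.83]{AFP00}. This fact is not needed for either of the two theorems.

\section{Proof of Theorem \ref{thm:smooth}}\label{sec:smooth}

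It remains to verify \ref{ass:mean} with $m=2$ at smooth points. The same argument handles every exponent $m\le2$.

\begin{lemma}\label{lem:flatten}
Let $0<m\le2$. Suppose that, after a rigid motion taking $x$ to $0$, the set $\Omega$ agrees near $0$ with the graph of a $C^1$ map $\varphi$ from a neighbourhood of $0\in\R^d$ to $\R^{D-d}$. Assume that $\varphi(0)=0$ and that, for some linear form $\ell$,
\[
    \|D\varphi(z)\|^2=O(\|z\|^m),\qquad p(z,\varphi(z))=p(x)+\ell(z)+O(\|z\|^m).
\]
Let $f=g(\|\cdot\|)$, where $g$ is a bounded Borel function vanishing outside $[0,1]$. Then
\[
    \mu_h(f)=p(x)\int_{\R^d}g(\|u\|)\,du+O(h^m).
\]
\end{lemma}

\begin{proof}
Stretch each $z$ until it is as long as the point of $\Omega$ above it. That is, set $W(0)=0$ and
\[
    W(z)=\sqrt{1+\rho(z)}\;z,\qquad \rho(z)=\frac{\|\varphi(z)\|^2}{\|z\|^2}\qquad(z\ne0),
\]
so that $\|W(z)\|=\|(z,\varphi(z))\|$. The mean value inequality gives $\|\varphi(z)\|=O(\|z\|^{1+m/2})$. Hence $\rho(z)=O(\|z\|^m)$ and
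\[
    \nabla\rho(z)=\frac{2D\varphi(z)^\top\varphi(z)-2\rho(z)z}{\|z\|^2}=O(\|z\|^{m-1}).
\]
It follows that $W(z)=z+O(\|z\|^{1+m})$ and $DW(z)=I+O(\|z\|^m)$. In particular $W$ is $C^1$, including at the origin, and $DW(0)=I$. By the inverse function theorem, $W$ is a diffeomorphism from a small neighbourhood $V$ of $0$ onto a neighbourhood of $0$.

The area element of the graph is $J(z)=\det(I+D\varphi(z)^\top D\varphi(z))^{1/2}=1+O(\|z\|^m)$. In the coordinate $w=W(z)$, the measure $P$ therefore has density
\[
    q(w)=\frac{p(z,\varphi(z))\,J(z)}{|\det DW(z)|}=p(x)+\ell(w)+O(\|w\|^m),
\]
where we used $\|z\|\le\|w\|$ and $z=w+O(\|w\|^{1+m})$. Take $h$ so small that $W(V)$ contains the closed ball of radius $h$, and every point of $\Omega$ within distance $h$ of $0$ lies on the graph over $V$. Substituting $W(z)=hu$ gives
\begin{equation}\label{eq:flat}
    \mu_h(f)=\frac1{h^d}\int_V g\left(\frac{\|W(z)\|}{h}\right)p(z,\varphi(z))J(z)\,dz
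    =\int_{\|u\|\le1}g(\|u\|)\,q(hu)\,du.
\end{equation}
Now insert the expansion of $q$. The term $g(\|u\|)\ell(hu)$ is odd in $u$ and integrates to zero, and the remainder contributes $O(h^m)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
Near a point $x$ as in the theorem, $\Omega$ is the graph over its tangent space of a $C^2$ map $\varphi$ with $\varphi(0)=0$ and $D\varphi(0)=0$. Thus $D\varphi(z)=O(\|z\|)$, and Taylor's theorem for $p(z,\varphi(z))$ gives the other hypothesis of Lemma \ref{lem:flatten} with $m=2$. Taking $g=\max(\pm K,0)$ verifies \ref{ass:mean}, and Section \ref{sec:main} gives the rate.
\end{proof}

If $K$ is Lipschitz on $[0,\infty)$, one can skip the inversion of $W$ and replace $\|W(z)\|$ by $\|z\|$ in the first integral of \eqref{eq:flat}, at a cost of $O(h^m)$. This is the comparison used in \cite{CL06,OG09}. The change of variables is what allows arbitrary kernels.

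The lemma also applies at points where $\Omega$ is a $C^{1,a}$ submanifold and $p$ is $C^{0,b}$, with $0<a,b\le1$. Taking $\ell=0$ gives \eqref{eq:rate} with $m=\min(2a,b)$. For comparison, the bounds of \cite{BB25}, which are uniform over a class of distributions, have the exponent $\min(a,b)$.

\section{Example: Density Estimation on the Sphere}\label{sec:example}

Let $\Omega$ be the unit sphere in $\R^3$ with the uniform density $p=1/(4\pi)$, and fix $x\in\Omega$. Every $y\in\Omega$ satisfies
\begin{equation}\label{eq:height}
    \dist(y-x,T_x\Omega)=1-\langle x,y\rangle=\tfrac12\|y-x\|^2.
\end{equation}
For $r\le2$, the cap $\{y\in\Omega:\|y-x\|\le r\}$ thus has height $r^2/2$. By Archimedes' theorem its area is $\pi r^2$, the same as that of a flat disc of radius $r$. Consequently
\begin{equation}\label{eq:sphere}
    \mu_h\bigl(g(\|\cdot\|)\bigr)=\frac1{4\pi}\int_{\R^2}g(\|u\|)\,du\qquad(0<h\le2)
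\end{equation}
for every bounded Borel $g$ vanishing outside $[0,1]$. So \ref{ass:mean} holds for every kernel and every $m>0$.

For $K=\pi^{-1}\mathbf{1}_{[0,1]}$ and $h_n=h\le2$, the count $\pi nh^2\p_n(x)$ is binomial with parameters $n$ and $h^2/4$. Hence
\[
    \MSE{\p_n(x)}=\frac{1-h^2/4}{4\pi^2nh^2}.
\]
The bound given by \eqref{eq:key} is $1/(4\pi^2nh^2)$, which is asymptotically exact as $h\to0$.

On the other hand, there is no $m>0$ for which \eqref{eq:tangent} holds at $x$ for \emph{all} continuous compactly supported functions. Given $m$, take
\[
    f(u)=\max(1-\|u\|,0)\,\dist(u,T_x\Omega)^{m/2},
\]
so that $L(f)=0$. By \eqref{eq:height}, we have $\dist(u,T_x\Omega)=h\|u\|^2/2$ on the blow up $(\Omega-x)/h$. Then \eqref{eq:sphere} gives $\mu_h(f)=Ch^{m/2}$ with $C>0$, which is not $O(h^m)$.

Thus Theorem \ref{thm:smooth} is not a special case of Theorem \ref{thm:main} as stated. The deduction in \cite{Ken25} goes through because the proof there also uses only radial test functions, namely $k$ and $k^2$. Assumption \ref{ass:mean} makes this restriction explicit, and both theorems follow from it.

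\end{document}
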